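# The Limiting Power of Compressed PCA Anomaly Detection Under Adaptive Probes of Bounded Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressed PCA subspace method of Ding and Kolaczyk tests for anomalies after a Gaussian random projection from $l$ to $p$ dimensions. Its power formula assumes that the anomaly is independent of the projection. We determine how far the formula extends when an attacker may first inject $T$ trial anomalies and see which ones raise an alarm. We assume Gaussian data with a known covariance having finitely many supercritical spikes, and a fixed compression ratio $l/p>1$. All injected anomalies lie in the noise eigenspace, and the trials have energy at most a constant multiple of the detection scale. For $T\sim\tau p^2$ we prove a lower bound on the limiting power that holds against every adaptive strategy. We construct an attack that attains the bound once that constant multiple is large enough. Probing multiplies the visible energy of an anomaly by a factor $\theta$, given by an extremal problem for triangular matrices. As the compression ratio grows, $\theta$ approaches the solution in $(0,1)$ of $\theta-1-\log\theta=J\tau$, where $J\approx3.07$ at level $0.05$.

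## 1. Introduction

The PCA subspace method [2] monitors a system by removing the leading principal components of each observation and testing the size of what remains. It is a standard tool for finding anomalies in network traffic [3]. Ding and Kolaczyk [1] proposed running it on randomly projected data, to save computation and protect confidentiality. They showed that, under a spiked covariance model, compression by a ratio $c$ divides the effective energy of an anomaly by $\sqrt{c+1}$.

Their calculation takes the anomaly to be independent of the projection. In network monitoring, however, anomalies may be produced by someone who wants to avoid detection. The projection stays fixed while the detector runs, and most directions lie in its kernel. An attacker who never sees the projection can still send trial traffic and watch whether the operator reacts. How long does the power formula survive such probing, and what replaces it?

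We answer both questions exactly for the known-covariance detector of [1], with probes of bounded strength in the noise eigenspace. The formula survives $o(p^2)$ probes, where $p$ is the compressed dimension. After $\tau p^2$ optimally chosen probes it holds with the energy multiplied by a factor that we identify. The lower bound allows every probe to depend on all earlier alarms. The matching attack needs a large enough bound on probe strength, and reaches any given accuracy in a bounded number of rounds.

The closest earlier work concerns adaptive attacks on linear sketches; see [10] for a survey. Hardt and Woodruff [4] broke every linear sketch for the Euclidean norm with polynomially many queries. The standard noiseless estimator fails after $O(p)$ queries [5], while estimators with added noise withstand nearly $p^2$ [6]. Attacks of quadratic size, up to logarithms, are given in [7] and, for arbitrary sketching matrices, by Ahmadian, Cohen and Stemmer [8]. Cohen and Stemmer [9] study this quadratic barrier further, and show that a Gaussian sketch with a specially built responder withstands quadratically many queries from a broad class of attacks.

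The order $p^2$ is therefore to be expected, and several of those attacks apply to more detectors than ours does. Those results concern orders of growth. Our contribution is the exact optimum over adaptive strategies, at every degree of concealment, for an unmodified detector. To our knowledge, no such result was known for a random projection.

Section 2 describes the detector and the attacker. Section 3 states the results, Section 4 evaluates them numerically, and Section 5 discusses their limits. All proofs are in the appendix.

## 2. Background

Let $X\sim N(\mu,\Sigma)$ in $\mathbb R^l$. Throughout, $p\to\infty$ and $l=cp+O(1)$ with $c>1$ fixed. The covariance $\Sigma$ has $m\ge0$ fixed eigenvalues
$$\sigma_1>\dots>\sigma_m>1+\sqrt c,$$
and its other eigenvalues equal $1$.

The detector draws an $l\times p$ standard Gaussian matrix $\Phi$ once, and observes $Y=p^{-1/2}\Phi^TX$. It knows the covariance $\Sigma^*=\Phi^T\Sigma\Phi/p$. Fix $k\ge m$, and let $M$ be the projection orthogonal to the first $k$ eigenvectors of $\Sigma^*$. At level $\alpha\in(0,1)$, the test of [1] raises an alarm when
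$$Q^*=\|MY\|^2>l-k+z_{1-\alpha}s_p,\qquad s_p=\sqrt{2(l-k)(c+1)}.$$
Write $\Psi$ for the standard normal distribution function and put
$$F(x)=\Psi(x-z_{1-\alpha}).$$
Consider an anomaly in the noise eigenspace, that is, the eigenspace of eigenvalue $1$. If its length $\gamma$ satisfies $\gamma^2/s_p\to x_0\in(0,\infty)$, then Theorem 3 of [1] gives limiting power $F(x_0)$.

Our attacker controls a nonrandom $n$-dimensional subspace $\mathcal S$ of the noise eigenspace, with $n/p\to\rho\in(0,c]$. Control of the whole eigenspace gives $\rho=c$. Fix $\tau>0$ and $R<\infty$, and let $T=\lfloor\tau p^2\rfloor$.

1. At each time $t\le T$ the attacker chooses a *probe* $u_t\in\mathcal S$ with $\|u_t\|^2\le R$. The detector tests a fresh observation with mean $\sqrt{s_p}\,u_t$. The attacker sees only the alarm indicator $y_t\in\{0,1\}$.
2. The attacker then chooses a unit vector $v\in\mathcal S$. The detector tests a fresh observation with mean $\gamma v$, where $\gamma^2/s_p\to x_0$.

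Each choice may be randomized and may depend on all earlier alarms. Let $\mathrm{Power}_T$ be the infimum, over strategies, of the probability that the last test raises an alarm. This is the actual probability, averaged over $\Phi$, with no normal approximation imposed.

## 3. Main Results

The answer involves two quantities. The first is
$$J=\max_{x>0}\frac{x^2F'(x)^2}{F(x)(1-F(x))},$$
the largest Fisher information that one alarm carries about the logarithm of a probe's visible energy. Let $x_*$ be a maximizer.

For the second, let $L$ be a strictly lower triangular square matrix, of any size, with operator norm $\|L\|<\sqrt\rho$. Define its cost by
$$\mathcal C_\rho(L)=\operatorname{tr}\big[L^TL\,(I-L^TL/\rho)^{-1}\big].$$
With $s_{\min}$ denoting the smallest singular value, set
$$\theta_\rho(\beta)=\inf\big\{s_{\min}(I+L)^2:\ \mathcal C_\rho(L)\le\beta\big\}.$$

### 3.1 A Lower Bound on Power

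**Theorem 1.** *Under the assumptions of Section 2, for every fixed $R$ and $\tau$,*
$$\liminf_{p\to\infty}\mathrm{Power}_T\ \ge\ F\big(x_0\,\theta_\rho(J\tau)\big).$$

The matrix $L$ has a concrete meaning. List the directions that the attacker probes heavily, in the order in which they become heavy. On their span, $\Phi\Phi^T/p$ has a Cholesky factor close to $I+L$. The proof shows that creating this factor takes at least $\mathcal C_\rho(L)p^2/J$ probes, to leading order.

### 3.2 An Optimal Attack

**Theorem 2.** *Under the assumptions of Section 2, if $R>2x_*/\theta_\rho(J\tau)$, then*
$$\lim_{p\to\infty}\mathrm{Power}_T=F\big(x_0\,\theta_\rho(J\tau)\big).$$

The attack realizes any affordable $d\times d$ matrix $L$ with at most $d-1$ batches of probes. The case $d=2$ is a single signed sum of random vectors, as in [5, 7, 8]. To reach a factor $\theta$, that case needs $J\tau\ge(1-\theta)^2/\theta$. The next result shows that further batches reduce the cost to order $\log(1/\theta)$ when $\rho>1$.

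### 3.3 The Shape of the Power Curve

Let $h(\theta)=\theta-1-\log\theta$.

**Theorem 3.** *The function $\theta_\rho$ is continuous and nonincreasing, with $\theta_\rho(0)=1$ and $0<\theta_\rho(\beta)<1$ for $\beta>0$. It satisfies*
$$(1-4/\rho)\,\beta\ \le\ h(\theta_\rho(\beta))\ \le\ \beta .$$
*If $\rho>1$, it decays exponentially in $\beta$. If $\rho<1$, it is at least $(1-\sqrt\rho)^2$.*

Thus the power formula of [1] remains valid after $o(p^2)$ bounded probes. For large enough $R$, it fails after $\tau p^2$ probes for every $\tau>0$. If the attacker controls the whole noise eigenspace and $c>4$, the number of probes needed to reach the factor $\theta$ lies asymptotically between
$$\frac{h(\theta)}{J}\,p^2\qquad\text{and}\qquad\frac{c}{c-4}\cdot\frac{h(\theta)}{J}\,p^2 .\tag{1}$$

## 4. Numerical Illustration

For $\alpha=0.05$ we have $J\approx3.07$ and $x_*\approx2.64$. The table evaluates (1) at the three compression ratios in the first experiment of [1]. The last column gives the remaining power against an anomaly that would otherwise be detected with probability $0.95$. These are values of the limiting formulas, not simulation results.

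| $\theta$ | Necessary $T/p^2$ | Sufficient, $c=20$ | Sufficient, $c=50$ | Sufficient, $c=100$ | Power |
|---|---|---|---|---|---|
| 0.50 | 0.063 | 0.079 | 0.068 | 0.066 | 0.50 |
| 0.25 | 0.207 | 0.259 | 0.225 | 0.216 | 0.21 |
| 0.10 | 0.457 | 0.571 | 0.497 | 0.476 | 0.09 |

## 5. Discussion

The results give a lifetime for a projection. An operator who tolerates a loss factor $\theta$ against the attackers of Section 2 can keep $\Phi$ for $h(\theta)p^2/J$ tests. At high compression, little more is possible. No noise needs to be added, because the background traffic already randomizes the alarms.

Several cases remain open. We do not treat probes whose strength $R$ grows with $p$, probes with components along the spikes, or attackers who see the value of $Q^*$. Nor do we treat the estimated covariance of [1, Theorem 4]. The proofs give limits without useful rates, so the accuracy of the table at moderate $p$ is not established.

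## 6. Appendix

Constants $C$ may depend on the fixed parameters and on $K$ below. They do not depend on $p$, on the strategy, or on the threshold $\epsilon$ of Appendix B.

### A. Reduction to a Smooth Model

Choose coordinates in which $\Sigma$ is diagonal and $\mathcal S=\mathbb R^n$ is a coordinate subspace. Let $\Gamma$ consist of the corresponding $n$ rows of $\Phi/\sqrt p$. Then $\Sigma^*=\Gamma^T\Gamma+\Sigma_0$, where $\Sigma_0\succeq0$ is independent of $\Gamma$. Put
$$q(u)=\|\Gamma^Tu\|^2,\qquad q_M(u)=u^T\Gamma M\Gamma^Tu,\qquad r_M(u)=u^T\Gamma M\Sigma^*\Gamma^Tu .$$

#### A.1 The alarm probability

Let $\sigma_i^*$ be the decreasing eigenvalues of $\Sigma^*$. We use the following facts.

- The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$ [15].
- For $i\le m$, $\sigma_i^*=\sigma_i\{1+c/(\sigma_i-1)\}+O_P(p^{-1/2})$ [16, 17].
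- Any fixed number of leading eigenvalues of $\Phi^T\Phi/p$ equal $(1+\sqrt c)^2+O_P(p^{-2/3})$ [18]. By interlacing, so do $\sigma^*_{m+1},\dots,\sigma_k^*$.
- By the Gaussian Poincaré inequality, $\operatorname{tr}\Sigma^{*j}$ has bounded variance for $j=1,2,3$. Direct calculation gives means $l+O(1)$ and $l(c+1)+O(1)$ for $j=1,2$.

Let $\bar\sigma$ be the limit of $\sum_{i\le k}\sigma_i^*$. Let $\mathcal E$ be the event that the spectrum of $\Sigma^*$ lies in $[1/K,K]$, the three traces are within $K$ of their means, and $|\sum_{i\le k}\sigma_i^*-\bar\sigma|\le Kp^{-1/2}$. Then $\liminf_pP(\mathcal E)\to1$ as $K\to\infty$.

Fix $\Phi\in\mathcal E$ and a probe with $\|u\|^2\le\max(R,x_0+1)$. The cumulants of $Q^*$ are
$$\kappa_j=2^{j-1}(j-1)!\,\big[\operatorname{tr}(M\Sigma^*)^j+j\,s_p\,u^T\Gamma M\Sigma^{*(j-1)}\Gamma^Tu\big].$$
Hence $\kappa_2\asymp p$ and $\kappa_j\le j!\,C^jp$. The characteristic function at $\omega$ has modulus at most $(1+4\omega^2/K^2)^{-(p-k)/4}$. Fourier inversion therefore gives, uniformly in $x$, the Edgeworth expansion
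$$P(Q^*>\kappa_1-x\sqrt{\kappa_2}\mid\Phi)=\Psi(x)+\frac{\kappa_3}{6\kappa_2^{3/2}}(x^2-1)\Psi'(x)+O(1/p).$$
On $\mathcal E$,
$$\kappa_1=\operatorname{tr}\Sigma^*-\bar\sigma+s_pq_M+O(p^{-1/2}),\quad
\kappa_2=s_p^2+4s_pr_M+O(1),\quad
\kappa_3=8E\operatorname{tr}\Sigma^{*3}+O(\sqrt p).$$
Substituting and expanding, the alarm probability is $\pi_M(u)+O(1/p)$, where
$$\pi_M(u)=F(q_M(u))+p^{-1/2}\phi_p\big(q_M(u),r_M(u),\operatorname{tr}\Sigma^*-l\big)\tag{2}$$
for a nonrandom smooth function $\phi_p$. Its arguments are bounded on $\mathcal E$. After applying a cutoff, we may assume that $\phi_p$ and its first two derivatives are bounded on $\mathbb R^3$, uniformly in $p$.

We also replace $F$ by $F\circ\chi$, keeping the name $F$. Here $\chi$ is smooth, concave and nondecreasing. It is the identity on a long interval starting at $0$, and is eventually constant. Since $x\chi'(x)\le\chi(x)$, we still have
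$$x^2F'(x)^2\le J\,F(x)(1-F(x))\qquad(x\ge0).\tag{3}$$
For large $p$, (2) is now bounded away from $0$ and $1$ for every $\Phi$. Define $\pi_I$ by putting $I$ in place of $M$.

#### A.2 Removing the principal components

For a given strategy, let $P_0$ be the law of the true interaction. Let $P_M$ and $P_I$ be the laws obtained when alarms are generated by $\pi_M$ and $\pi_I$.

**Lemma 1.** *If events $A_p\subset\mathcal E$ satisfy $P_I(A_p)\to0$, then $P_0(A_p)\to0$. Moreover, $q(v)-q_M(v)\to0$ in $P_0$-probability on $\mathcal E$.*

*Proof.* Suppose two laws $P,P'$ use alarm probabilities $\pi_t,\pi_t'$ bounded away from $0$ and $1$. Under $P$, the increments of $\log(dP/dP')$ have conditional mean and second moment $O((\pi_t-\pi_t')^2)$. If $\sum_t(\pi_t-\pi_t')^2$ is tight under $P$, stopping before this sum becomes large shows that $\log(dP/dP')$ is tight. Then $P'(A_p)\to0$ implies $P(A_p)\to0$.

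On $\mathcal E$ this applies to $(P_0,P_M)$, since $T=O(p^2)$. If $U_i$ are the eigenvectors of $\Sigma^*$, then
$$|\pi_M(u)-\pi_I(u)|+|q_M(u)-q(u)|\le C\sum_{i\le k}\langle u,\Gamma U_i\rangle^2 .$$
It remains to show, under $P_M$ on $\mathcal E$, that $\sum_t\langle u_t,\Gamma U_i\rangle^4$ is tight and that $\langle v,\Gamma U_i\rangle\to0$.

Write $\Gamma=O^T\Gamma_0$, with $\Gamma_0$ distributed as $\Gamma$ and $O$ an independent Haar rotation. Condition on $\Gamma_0$, $\Sigma_0$ and the attacker's randomness. This fixes $\Sigma^*$. We have $\pi_M(u)=f(Ou)$, where, for bounded $w$,
$$\nabla f(w)=2F'(w^TA_0w)A_0w+O(p^{-1/2}),\qquad A_0=\Gamma_0M\Gamma_0^T .$$
Let $\mathcal I_t$ be the supremum, over unit vectors $x$, of the mutual information between $O^Tx$ and $(y_1,\dots,y_t)$. For a fixed unit vector $e$, $E\exp(n\langle e,O^Tx\rangle^2/4)\le\sqrt2$. The entropy variational inequality then gives
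$$E\langle Oe,x\rangle^2\le C(1+\mathcal I_t)/p\tag{4}$$
for every unit vector $e$ determined by $y_1,\dots,y_t$.

The logarithmic Sobolev inequality on the unit sphere states that $\operatorname{Ent}(g)\le(C/n)\int\|\nabla g\|^2/g$ [19]. Apply it to the probability of each history given $O^Tx$, and sum over histories. A tangent motion of $O^Tx$ is produced by multiplying $O$ on the left by a rotation in a plane $(x,x')$, with $x'\perp x$. By Cauchy–Schwarz, the mutual information is thus at most $C/n$ times the expected Fisher information along these rotations, summed over an orthonormal basis of vectors $x'$.

Fisher information adds over the probes. At $w=Ou_r$, the derivative of the alarm probability along such a rotation is
$$\langle\nabla f,x\rangle\langle x',w\rangle-\langle\nabla f,x'\rangle\langle x,w\rangle .$$
Its squares sum over $x'$ to at most $C(\langle w,A_0x\rangle^2+\langle w,x\rangle^2+1/p)$. By (4),
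$$\mathcal I_t\le\frac C{p^2}\sum_{r\le t}(1+\mathcal I_{r-1}),$$
so $\mathcal I_T\le C$ by Gronwall's inequality.

Take $x$ proportional to $\Gamma_0U_i$. Then (4) gives the claim about $v$. If the history were independent of $O^Tx$, the sum $\sum_t\langle u_t,O^Tx\rangle^4$ would have mean at most $3R^2T/n^2\le C$. An event of probability $\eta$ under independence has probability at most $(\mathcal I_T+\log2)/\log(1/\eta)$ under the joint law. This proves tightness. ∎

On $\mathcal E$, the final alarm probability is therefore $F(x_0q(v))+o_P(1)$. Write $\theta=\theta_\rho(J\tau)$. Since $K$ is arbitrary, Theorems 1 and 2 follow from two statements under $P_I$, each uniform over fixed $\Sigma_0$ with $\|\Sigma_0\|\le K$.

- **(a)** For every $\eta>0$, $P_I(q(v)<\theta-\eta)\to0$ uniformly over strategies.
- **(b)** If $\mathcal C_\rho(L)\le J\tau$ and $R>2x_*/\theta$, some strategy not depending on $K$ achieves $q(v)\to s_{\min}(I+L)^2$ in probability.

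From now on we work under $P_I$ with $\Sigma_0$ fixed, so the entries of $\Gamma$ are independent $N(0,1/p)$. Every variable whose expectation we take is bounded by a polynomial in $p$ and $\|\Gamma\|$. The event $\|\Gamma\|>2+\sqrt\rho$ has exponentially small probability and contributes $o(1)$ to each expectation. We therefore treat $\|\Gamma\|$ as bounded in estimates.

### B. Proof of Theorem 1

We prove (a). Condition on the attacker's randomness, so that $u_t$ is a function of $y_1,\dots,y_{t-1}$. Put $q_t=q(u_t)$, $\pi_t=\pi_I(u_t)$, and
$$\xi_t=\frac{y_t-\pi_t}{\pi_t(1-\pi_t)},\qquad \zeta_t=\frac2p\,\xi_tF'(q_t),\qquad H_t=\sum_{r\le t}\zeta_ru_ru_r^T .$$
The $\zeta_t$ are martingale differences for $\mathcal G_t=\sigma(\Gamma,y_1,\dots,y_t)$, with $\zeta_t^2\le C/T$. In particular, $E\|H_T\|_F^2\le C$.

#### B.1 Integration by parts

Combining Stein's identity with the score is familiar from privacy lower bounds [13]. We need a second-moment version.

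**Lemma 2.** *Let $\bar t\le T$ be a stopping time for the alarms, and let $\mathcal V$ be a subspace determined by $y_1,\dots,y_{\bar t}$. Let $\Delta=xw^T$ with $x\perp\mathcal V$. Suppose that, when this history and $P_{\mathcal V}\Gamma$ are held fixed, one of the following holds.*

1. *$\Delta$ is constant and $\|\Delta\|\le1$. Put $\delta=0$.*
2. *$\Delta=\Pi\Gamma\Xi$, where $\Pi$ is a constant orthogonal projection onto a subspace of $\mathcal V^\perp$ and $\Xi$ is constant with $\|\Xi\|\le1$. Put $\delta=\operatorname{tr}\Pi\operatorname{tr}\Xi/p$.*

*Then, with a uniform $o(1)$,*
$$E\big[x^T(I-H_{\bar t})\Gamma w-\delta\big]^2\le\frac CT\,E\sum_{t\le\bar t}\langle u_t,x\rangle^2\langle\Gamma^Tu_t,w\rangle^2+o(1).$$

*Proof.* Let $\ell(\Gamma)$ be the log-likelihood of the stopped history. Given that history and $P_{\mathcal V}\Gamma$, the rest of $\Gamma$ has density proportional to $e^{-\mathcal U}$, where $\mathcal U=p\|\Gamma\|_F^2/2-\ell$.

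The vector field $\Delta$ has divergence $p\delta$. Put $Z=\langle\nabla\mathcal U,\Delta\rangle-p\delta$, and let $\partial_\Delta$ denote differentiation along $\Delta$. Integration by parts gives
$$EZ^2=E\,\partial_\Delta Z=E\big[p\|\Delta\|_F^2+\langle\nabla\mathcal U,\partial_\Delta\Delta\rangle-\nabla^2\ell[\Delta,\Delta]\big].\tag{5}$$
By (2),
$$\nabla\pi_t=2F'(q_t)u_tu_t^T\Gamma+p^{-1/2}(c_t\Gamma+\Upsilon_t),$$
where $c_t,\Upsilon_t$ are $\mathcal G_{t-1}$-measurable and $|c_t|+\|\Upsilon_t\|_F\le C$. Since $\nabla\ell=\sum_{t\le\bar t}\xi_t\nabla\pi_t$, martingale orthogonality gives
$$E\big\|p^{-1}\nabla\mathcal U-(I-H_{\bar t})\Gamma\big\|^2=O(1/p)\tag{6}$$
in operator norm. Both $\Delta$ and $\partial_\Delta\Delta$ have bounded norm and rank at most one. So the first two terms of (5) contribute $O(p)$.

For the third term, use
$$\nabla^2\ell[\Delta,\Delta]=\sum_{t\le\bar t}\big(\xi_t\nabla^2\pi_t[\Delta,\Delta]-\xi_t^2\langle\nabla\pi_t,\Delta\rangle^2\big).$$
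With $\psi_t=\langle u_t,x\rangle\langle\Gamma^Tu_t,w\rangle$, we have
$$\langle\nabla\pi_t,\Delta\rangle=2F'(q_t)\psi_t+O(p^{-1/2}),$$
$$\nabla^2\pi_t[\Delta,\Delta]=4F''(q_t)\psi_t^2+2F'(q_t)\langle u_t,x\rangle^2\|w\|^2+O(p^{-1/2}).$$
After multiplication by $\xi_t$, the middle terms sum to $p\|w\|^2x^TH_{\bar t}x$, whose absolute mean is $O(p)$. Hence $EZ^2\le CE\sum_{t\le\bar t}\psi_t^2+O(p^{3/2})$. Divide by $p^2$ and use (6). ∎

#### B.2 Heavily probed directions

We extract directions from the probes by a deflation rule of the kind used in online PCA [12]. Fix $\epsilon>0$, and put $\Lambda_t=T^{-1}\sum_{r\le t}u_ru_r^T$. Let $P_t$ project orthogonally to the directions selected up to time $t$, with $P_0=I$. Split each probe as
$$u_t=a_t+b_t,\qquad b_t=P_{t-1}u_t .$$
If $P_{t-1}\Lambda_tP_{t-1}$ has an eigenvalue at least $\epsilon$, select its leading unit eigenvector as the next direction $e_j$, and set $t_j=t$.

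By rank-one interlacing, $\|P_t\Lambda_tP_t\|<\epsilon$ for all $t$. Each eigenvalue removed is at most $\epsilon+R/T$. Adding the removed terms back to $P_T\Lambda_TP_T$ gives an orthogonal decomposition of $T^{-1}\sum_tb_tb_t^T$. So for large $p$,
$$\frac1T\sum_tb_tb_t^T\preceq2\epsilon I.\tag{7}$$

If $P_Tv\ne0$, append its normalization as a last direction, with selection time $T$. We obtain orthonormal vectors $e_1,\dots,e_d$ whose span contains $v$, with $1\le d\le1+R/\epsilon$. Write $\mathcal V_j=\operatorname{span}(e_1,\dots,e_j)$. By construction,
$$a_t\in\mathcal V_{j-1}\ \ (t\le t_j),\qquad b_t\perp e_j\ \ (t>t_j).\tag{8}$$

The errors below are governed by $\epsilon d$, so we need a threshold at which this product is small.

**Lemma 3.** *For every integer $\nu\ge1$, some $\epsilon\in\{2^{-1},\dots,2^{-\nu}\}$ satisfies $\epsilon\,Ed\le(1+2\mathrm eR)/\nu$.*

*Proof.* Suppose the rule selects $d_0$ directions before $v$ is appended. Consider the sequences $(T^{-1/2}\langle u_t,e_j\rangle)_{t\le T}$ for $j\le d_0$. Restricted to $t\le t_j$, the $j$th sequence has squared length at least $\epsilon$ and is orthogonal to all later sequences. Its squared distance from their span is thus at least $\epsilon$. So the Gram determinant is at least $\epsilon^{d_0}$.

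Let $\bar\lambda_i$ be the geometric mean of the $i$ largest eigenvalues of $\Lambda_T$. Interlacing gives $\bar\lambda_{d_0}\ge\epsilon$ when $d_0\geq1$. Hence $d\le1+\#\{i:\bar\lambda_i\ge\epsilon\}$. Carleman's inequality gives $\sum_i\bar\lambda_i\le\mathrm e\operatorname{tr}\Lambda_T\le\mathrm eR$. Summing over the dyadic thresholds yields $\sum_\epsilon\epsilon d\le1+2\mathrm eR$. Now take expectations. ∎

Use this $\epsilon$. Call a variable *negligible* if it tends to zero in probability as $p\to\infty$ and then $\nu\to\infty$, uniformly over strategies and $\Sigma_0$. Write $X\approx X'$ if $\|X-X'\|_F$ is negligible.

For fixed $\nu$, $d$ is bounded. We may therefore sum the $o(1)$ terms of Lemma 2 over indices up to $d$. When an index exceeds $d$, we take $\bar t=T$ and $\Delta=0$.

#### B.3 Two martingales

Define
$$N_t=\sum_{r\le t}\zeta_rb_ra_r^T\Gamma,\qquad N_t'=\sum_{r\le t}\zeta_rb_rb_r^T,\qquad N=N_T,\quad N'=N_T'.$$
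If $X_t$ is any of $H_t,N_t,N_t'$, then conditional Jensen's inequality and (7) give
$$\frac1T\sum_tE\|X_{t-1}^Tb_t\|^2\le\frac1TE\sum_t\|X_T^Tb_t\|^2\le C\epsilon.\tag{9}$$

**Lemma 4.** *We have $E\|(N')^2\|_F^2\le C\epsilon$, and $\|N\|_F^2\le J\tau+{}$a negligible term.*

*Proof.* Expand
$$(N')^2=\sum_t\zeta_t^2\|b_t\|^2b_tb_t^T+\sum_t\zeta_t(N_{t-1}'b_tb_t^T+b_tb_t^TN_{t-1}').$$
The first sum is positive semidefinite, with trace at most $C$ and norm at most $C\epsilon$. The second is a martingale whose mean squared Frobenius norm is at most $C\epsilon$, by (9). This proves the first claim.

Next apply Lemma 2 at time $t-1$, with $\mathcal V=\ker P_{t-1}$ and $x=b_t/\|b_t\|$. Use first $w=\Gamma^Ta_t/\|\Gamma^Ta_t\|$, and then $\Delta=xx^T\Gamma$. Take $\Delta=0$ if a denominator vanishes. Since $x^T\Lambda_{t-1}x<\epsilon$, we obtain
$$E(b_t^T\Gamma\Gamma^Ta_t)^2+E\big(q(b_t)-\|b_t\|^2\big)^2\le C\epsilon+CE\|H_{t-1}b_t\|^2+o(1).$$
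By (9), it follows that
$$\frac1T\sum_tE\big(q_t-q(a_t)-\|b_t\|^2\big)^2\le C\epsilon+o(1).\tag{10}$$

Finally,
$$\|N\|_F^2=\sum_t\zeta_t^2\|b_t\|^2q(a_t)+2\sum_t\zeta_tb_t^TN_{t-1}\Gamma^Ta_t .$$
The second sum is negligible by (9). In the first, replacing $\zeta_t^2$ by its conditional mean makes a martingale error of variance $O(1/T)$. What remains is
$$\frac1{p^2}\sum_t\frac{F'(q_t)^2}{\pi_t(1-\pi_t)}\,4\|b_t\|^2q(a_t).$$
Use $4\|b_t\|^2q(a_t)\le(\|b_t\|^2+q(a_t))^2$, then (10), and then (2) and (3). ∎

#### B.4 The triangular factor

Adaptive triangular decompositions are used for exact matrix–vector queries in [11]. Here we must estimate the factor, because alarms do not leave the remaining matrix conditionally Gaussian.

Apply Gram–Schmidt to $\Gamma^Te_1,\dots,\Gamma^Te_d$, obtaining $w_1,\dots,w_d$. The input vectors are almost surely independent, since there are finitely many histories. Let $V$ and $W$ have columns $e_j$ and $w_j$. Then
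$$V^T\Gamma=(D+L)W^T,$$
with $D$ positive diagonal and $L$ strictly lower triangular. In particular,
$$q(v)\ge s_{\min}(D+L)^2.\tag{11}$$
Put $P=I-VV^T$, $G=P\Gamma W$ and $\Omega=L^TL$. The operator norms of $D$, $L$ and $G$ are bounded.

**Lemma 5.** *We have*
$$D\approx I,\qquad V^TNW\approx L,\qquad G^TG\approx\rho I-\Omega,\qquad G^TNW\approx-\Omega .$$

*Proof.* First, $\|N'\Gamma W\|_F^2\le C\sqrt d\,\|(N')^2\|_F$. By Lemma 4, its mean is at most $C\sqrt{\epsilon Ed}+o(1)$. Hence
$$N'\Gamma W\approx0.\tag{12}$$
By (8),
$$e_j^TH_{t_j}\Gamma=e_j^T(N+N'\Gamma),\qquad e_j^TNw_i=0\quad(i\ge j).\tag{13}$$

Apply Lemma 2 at time $t_j$ with $\mathcal V=\mathcal V_{j-1}$. For $i<j$, take $\Delta=e_jw_i^T$, which is constant. For the diagonal, take
$$\Delta=e_je_j^T\Gamma\Big(I-\sum_{i<j}w_iw_i^T\Big)=D_{jj}e_jw_j^T,\qquad\delta=1-\frac{j-1}p .$$
By (7) and (8), the error bounds sum over $i\le j$ to at most $C\epsilon Ed+o(1)$. With (12) and (13), this gives $L\approx V^TNW$ and $D^2\approx I$. The first two claims follow.

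Now apply Lemma 2 at time $T$ with $\mathcal V=\mathcal V_d$ and $\Delta=P\Gamma w_iw_j^T$. Here $\delta=\mathbf 1_{i=j}(n-d)/p$. For $x\perp\mathcal V_d$ we have $\langle u_t,x\rangle=\langle b_t,x\rangle$, so $x^TH_T\Gamma=x^T(N+N'\Gamma)$. The error bounds again sum to at most $C\epsilon Ed+o(1)$. Hence
$$G^TG-\rho I\approx G^TNW.\tag{14}$$

Consider $\Theta=(VL+G)^TNW$. What we have proved shows that
$$\Theta\approx\Omega+G^TG-\rho I,\tag{15}$$
and the right side is symmetric. The $i$th column of $VL+G$ is $g_i=P_{\mathcal V_i^\perp}\Gamma w_i$. By (8),
$$\Theta_{ij}=\sum_{t>t_j}\zeta_t\langle g_i,b_t\rangle\langle\Gamma^Ta_t,w_j\rangle .$$
For $i\le j$, both $g_i$ and $w_j$ are $\mathcal G_{t_j}$-measurable, so this is a martingale sum. Therefore
$$E\sum_{i\le j}\Theta_{ij}^2\le\frac CTE\sum_t\sum_i\langle g_i,b_t\rangle^2+o(1)\le C\epsilon Ed+o(1).$$
The upper triangle of $\Theta$ is negligible, and by (15) so is all of $\Theta$. Equations (15) and (14) give the last two claims. ∎

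#### B.5 Conclusion

Fix $\lambda\in(0,1)$ and put $\rho'=\rho/\lambda^2$. By Lemmas 4 and 5, $\|\Omega\|\le\rho$ and $\operatorname{tr}\Omega\le J\tau$, up to negligible terms. So, with probability tending to one, $X=\Omega(\rho'I-\Omega)^{-1}$ is defined and has Frobenius norm bounded in terms of $\lambda$.

By Lemma 5, up to negligible terms,
$$0\le\|PNW+GX\|_F^2\le\|PNW\|_F^2-2\operatorname{tr}X\Omega+\operatorname{tr}X^2(\rho'I-\Omega)=\|PNW\|_F^2-\operatorname{tr}X\Omega .$$
Again up to negligible terms,
$$\operatorname{tr}\Omega(I-\Omega/\rho')^{-1}=\operatorname{tr}\Omega+\operatorname{tr}X\Omega\le\|V^TNW\|_F^2+\|PNW\|_F^2\le\|N\|_F^2\le J\tau .$$
The left side equals $\lambda^{-2}\mathcal C_\rho(\lambda L)$. Thus $\mathcal C_\rho(\lambda L)\le J\tau$ with probability tending to one, and then $s_{\min}(I+\lambda L)^2\ge\theta$. By (11) and $D\approx I$,
$$\sqrt{q(v)}\ge\sqrt\theta-(1-\lambda)\sqrt{\rho'}-\text{a negligible term}.$$
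The left side does not depend on $\nu$ or $\lambda$. Letting $\lambda\uparrow1$ proves (a). ∎

### C. Proof of Theorem 2

We prove (b). Put $A=\Gamma\Gamma^T$ and $F_*=F(x_*)$.

#### C.1 One batch of probes

Let $a$ be a bounded vector computed from earlier alarms, with $q(a)\to\omega>0$ in probability. Send $T'=\lfloor\rho\omega p^2/J\rfloor$ probes
$$u_t=\sqrt{x_*/2}\,\big(a/\sqrt\omega+b_t\big),$$
where the $b_t$ are now independent uniform unit vectors. Form the spherical gradient estimate, as in [14],
$$\hat g=\big[T'F_*(1-F_*)\big]^{-1/2}\sum_t(y_t-F_*)b_t .$$

Condition on $\Gamma$ and the past. The summands are independent and identically distributed, and $q(u_t)\to x_*$ in probability. The gradient of the alarm probability with respect to $b_t$ is
$$x_*F'(q(u_t))\,A(a/\sqrt\omega+b_t)+O(p^{-1/2}).$$
For uniform $b$ and smooth $\varphi$, we have $E[\varphi(b)b]=(n-1)^{-1}E[(I-bb^T)\nabla\varphi(b)]$. Also $E[(I-bb^T)Ab]=0$, by symmetry. So the conditional mean of $\hat g$ is
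$$\frac{\sqrt{JT'}}{n\sqrt\omega}Aa+o_P(1)=\rho^{-1/2}Aa+o_P(1),$$
with errors measured in Euclidean norm. Writing $f$ for the centered part,
$$\hat g=\rho^{-1/2}Aa+f+o_P(1).\tag{16}$$

The centered summands have norm $O(T'^{-1/2})$ and covariance $\preceq CI/(nT')$. Hence $\langle f,x\rangle\to0$ for every bounded $x$ determined by $\Gamma$ and the past. For fixed $r$, $f^TA^rf$ has conditional mean $n^{-1}\operatorname{tr}A^r+o_P(1)$ and conditional variance $O(1/n+1/T')$. The noise vectors of successive batches therefore satisfy
$$\langle f_i,A^rf_j\rangle\to\mathbf 1_{i=j}\,m_r\tag{17}$$
in probability, where $m_r$ are the Marchenko–Pastur moments with ratio $\rho$. When $a=0$ we send no probes and let $\hat g=f$ be a uniform unit vector. Then (16) and (17) still hold.

#### C.2 The limiting geometry

Let $\mathsf S$ be the direct sum of $d$ unilateral shifts, with initial vectors $\mathsf f_1,\dots,\mathsf f_d$. Thus the vectors $\mathsf S^r\mathsf f_j$ are orthonormal, $\mathsf S^*\mathsf S=I$ and $\mathsf S^*\mathsf f_j=0$. Put
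$$\mathsf A=(I+\sqrt\rho\,\mathsf S)(I+\sqrt\rho\,\mathsf S^*).$$
On each summand, $\mathsf A$ is tridiagonal, with diagonal $1,1+\rho,1+\rho,\dots$ and off-diagonal $\sqrt\rho$. This is the Jacobi matrix of the Marchenko–Pastur law. By (17), inner products of vectors $\sum_j\mathcal P_j(A)f_j$, for fixed polynomials $\mathcal P_j$, converge to those of the vectors $\sum_j\mathcal P_j(\mathsf A)\mathsf f_j$.

Given a $d\times d$ matrix $L$ as in (b), take the lower triangular Cholesky factorization $I-LL^T/\rho=BB^T$. We write lists of $d$ vectors as columns, on which numerical matrices act by linear combination. Define $\mathsf e$ recursively by
$$\mathsf e=\rho^{-1/2}L\,\mathsf S\mathsf e+B\mathsf f .\tag{18}$$
This is the classical Sz.-Nagy dilation construction for a contraction. The Gram matrix $\mathsf G$ of $\mathsf e$ satisfies $\mathsf G=L\mathsf GL^T/\rho+BB^T$. Since $L$ is nilpotent, the only solution is $\mathsf G=I$. Applying $\mathsf S^*$ to (18) gives
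$$(I+\sqrt\rho\,\mathsf S^*)\mathsf e=(I+L)\mathsf e.\tag{19}$$

Put $\tilde L=\rho^{-1/2}B^{-1}L$, and define
$$\mathsf w=\tilde L\mathsf e,\qquad\mathsf a=\tilde L(I+L)^{-1}\mathsf e .$$
Both coefficient matrices are strictly lower triangular. By (19), $(I+\sqrt\rho\,\mathsf S^*)\mathsf a_j=\mathsf w_j$. So $\omega_j=\langle\mathsf a_j,\mathsf A\mathsf a_j\rangle$ is the squared length of row $j$ of $\tilde L$. Also $\rho^{-1/2}\mathsf A\mathsf a=\rho^{-1/2}\mathsf w+\mathsf S\mathsf w$, so (18) becomes
$$\mathsf e=B\big(\rho^{-1/2}\mathsf A\mathsf a+\mathsf f-\rho^{-1/2}\mathsf w\big).\tag{20}$$

#### C.3 The attack

For $j=1,\dots,d$, the attacker does the following.

1. Compute $w_j$ and $a_j$ from $e_1,\dots,e_{j-1}$, using $w=\tilde Le$ and $a=\tilde L(I+L)^{-1}e$.
2. Run a batch with $a=a_j$ and $\omega=\omega_j$, obtaining $\hat g_j$.
3. Set $e_j=\sum_{i\le j}B_{ji}(\hat g_i-\rho^{-1/2}w_i)$.

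We use induction on $j$. By (16) and (20), each vector constructed differs by $o_P(1)$ from the polynomial expression that defines its limiting counterpart. In particular $q(a_j)\to\omega_j$, as the next batch requires.

The number of probes is at most
$$\frac{\rho p^2}J\|\tilde L\|_F^2=\frac{p^2}J\operatorname{tr}\big[L^T(I-LL^T/\rho)^{-1}L\big]=\frac{p^2}J\,\mathcal C_\rho(L)\le\tau p^2 .$$
Since $s_{\min}(I+L)^2\ge\theta$, we have $\|\mathsf a_j\|^2\le\omega_j/\theta$. Every probe therefore has squared length at most $2x_*/\theta+o_P(1)$. The attacker gives up if a batch could violate the bound $R$, which happens with probability tending to zero.

Finally, let $\eta\in\mathbb R^d$ be a unit vector minimizing $\|(I+L)^T\eta\|$, and let $v$ be the normalization of $\sum_j\eta_je_j$. By (19), $q(v)\to s_{\min}(I+L)^2$. This proves (b). Taking the infimum over $L$ and using Theorem 1 completes the proof. ∎

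### D. Proof of Theorem 3

Monotonicity and $\theta_\rho(0)=1$ are immediate. A small nonzero $2\times2$ matrix $L$ shows that $\theta_\rho(\beta)<1$ for $\beta>0$.

Suppose $\mathcal C_\rho(L)\le\beta'$ and $\beta<\beta'$. Then $\sqrt{\beta/\beta'}\,L$ has cost at most $\beta$ and is within $\sqrt{\beta'}-\sqrt\beta$ of $L$ in operator norm. This gives continuity.

Let $s_i$ be the singular values of $I+L$. Their product is $1$, so
$$h(s_{\min}^2)\le\sum_ih(s_i^2)=\|L\|_F^2\le\mathcal C_\rho(L).$$
Thus $h(\theta_\rho(\beta))\le\beta$, and in particular $\theta_\rho(\beta)>0$.

The other inequality is trivial for $\rho\le4$. For $\rho>4$, choose $\vartheta\in(0,1]$ with $h(\vartheta)=(1-4/\rho)\beta$. In dimension $d$, take the Cholesky factorization
$$I-\frac{1-\vartheta}d\mathbf 1\mathbf 1^T=(D+L)(D+L)^T,$$
with $D$ diagonal and $L$ strictly lower triangular. Ratios of leading minors give
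$$D_{jj}^2=\frac{1-(1-\vartheta)j/d}{1-(1-\vartheta)(j-1)/d}=1-O(1/d).$$
Comparing traces and determinants gives $\|L\|_F^2=h(\vartheta)-\sum_jh(D_{jj}^2)\le h(\vartheta)$. Also $\|L\|\le\|D+L\|+\|D\|\le2$. So $\mathcal C_\rho(L)\le\beta$, while $s_{\min}(I+L)^2\to\vartheta$ as $d\to\infty$. Hence $\theta_\rho(\beta)\le\vartheta$, as required.

If $\rho>1$, choose $1<r<\sqrt\rho$, and let $L$ have entries $r$ on its first subdiagonal and zeros elsewhere. Its cost is $(d-1)r^2/(1-r^2/\rho)$, and $\|(I+L)^{-1}\|\ge r^{d-1}$. This proves exponential decay. If $\rho<1$, every admissible $L$ satisfies $s_{\min}(I+L)\ge1-\sqrt\rho$. ∎
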